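\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\weq}{\omega_{\mathrm{eq}}}
\newcommand{\hweq}{\hat\omega_{\mathrm{eq}}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof that Spectral Learning Is Consistent\\ for Nonequilibrium Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
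Wu and No\'e showed that spectral learning recovers the operators and the evaluation vector of an observable operator model, up to a change of basis, even when the data are out of equilibrium. We give a simpler proof. The unknown parameters satisfy linear relations whose residuals have mean zero given the past, so one variance bound and a few matrix multiplications suffice. The proof does not compute the limits of the empirical moments, does not distinguish many short trajectories from a few long ones, and needs no perturbation theory for truncated matrices or pseudoinverses. It also yields the rate $N^{-1/2}$. We then derive short proofs of the consistency of their equilibrium and binless estimators.
\end{abstract}

\section{Introduction}

Observable operator models (OOMs) \cite{jaeger,thon} represent the probabilities of a stochastic process by products of matrices. These matrices can be estimated from a singular value decomposition of the correlations between past and future observations \cite{hsu}. In applications such as molecular simulation, the trajectories often end long before the system reaches equilibrium, and the correlations then depend on how the trajectories were started. The central theorem of Wu and No\'e \cite[Theorem~1]{wu} says that this affects only the estimated initial vector. They deduce that equilibrium dynamics can be recovered from such data, for both discrete and continuous observations.

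The proof in \cite{wu} finds the limit of each empirical moment, factors these limits, and passes the factorization through a truncation and a pseudoinverse. The factors depend on the sampling scheme, so two schemes are treated in turn. N\"uske et al.\ \cite{nuske} use the corresponding noise-free identities to correct Markov state models. Balle and Maillard \cite{balle} analyze learning from a single trajectory by means of mixing estimates.

In this paper we compare the empirical moments with one another instead of with their limits. The linear relations between them hold conditionally on every past, and hence under every initial condition. Two earlier ideas lie behind this approach. The conditional relations, with past features serving as instrumental variables, are those of Hefny, Downey and Gordon \cite{hefny}, whose error bounds assume independent samples. The use of martingale arguments in place of stationarity is known for subspace identification of linear systems \cite{fuchs,mevel}. Our contribution is to combine these ideas into a short, self-contained proof for the estimator of \cite{wu}. All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of the papers just cited.

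\section{Preliminaries}

\subsection{Notation}

The observation space $\cO$ is a finite set or a Borel subset of $\mathbb{R}^d$, and $\dd x$ is counting measure or Lebesgue measure accordingly. All sets and functions are measurable. We write $x_{j:k}=(x_j,\dots,x_k)$ and $\E_\infty[a_t]=\lim_{t\to\infty}\E[a_t]$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Id$ is the identity matrix.

For random matrices depending on the sample size $N$, we write
\[
X\doteq Y\qquad\text{if}\qquad X-Y=O_p(N^{-1/2}),
\]
that is, if $\sqrt N\,(X-Y)$ is bounded in probability. This relation is transitive, implies $X-Y\pto0$, and survives multiplication by factors that are bounded in probability. A quantity that is well defined with probability tending to one may be given any value on the remaining event.

\subsection{Observable operator models}

An $m$-dimensional OOM $\cM=(\omega,\Xi,\sigma)$ has a row vector $\omega\in\mathbb{R}^{1\times m}$, a column vector $\sigma\in\mathbb{R}^{m\times1}$ and an integrable function $\Xi:\cO\to\mathbb{R}^{m\times m}$. We put
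\[
\Xi(z_{1:k})=\Xi(z_1)\cdots\Xi(z_k),\qquad \Xi(\cA)=\int_{\cA}\Xi(x)\,\dd x,\qquad K=\Xi(\cO).
\]
The model generates a process $\{x_t\}$ if $x_{1:t}$ has density $\omega\,\Xi(z_{1:t})\,\sigma$ for every $t\ge1$. For $t\ge2$, the state
\[
h_t=\frac{\omega\,\Xi(x_{1:t-1})}{\omega\,\Xi(x_{1:t-1})\,\sigma}
\]
is then defined almost surely. It satisfies $h_t\sigma=1$, and
\begin{equation}\label{eq:state}
\text{given }x_{1:t-1},\text{ the block }x_{t:t+k-1}\text{ has density }h_t\,\Xi(z_{1:k})\,\sigma .
\end{equation}

As in \cite{wu}, an estimated OOM may assign negative values to some events. It is specified by its two vectors and the matrices $\Xi(\cA)$. Two OOMs are \emph{equivalent} if they have the same values $\omega\,\Xi(\cA_1)\cdots\Xi(\cA_k)\,\sigma$. In particular, $(\omega Q^{-1},Q\Xi Q^{-1},Q\sigma)$ is equivalent to $(\omega,\Xi,\sigma)$ for every invertible $Q$.

\section{Spectral learning of OOMs}

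\subsection{Algorithm}

Fix $L\ge1$ and bounded feature maps $\phi_i:\cO^L\to\mathbb{R}^{D_i}$ with $D_i\ge m$, for $i=1,2$. Boundedness is automatic when $\cO$ is finite. The data are $I$ trajectories of length $T>2L$, which contain $N=I(T-2L)$ windows $x_{t-L:t+L}$.

By a \emph{statistic} we mean $y_t=y(x_{t:t+L})$, where $y$ is a fixed bounded function whose values are scalars or row vectors. Its empirical correlation with the past is
\[
\av{y_t}=\frac1N\sum_{\text{windows}}\phi_1(x_{t-L:t-1})\,y_t .
\]
The basic statistic is the row of future features $f_t=\phi_2(x_{t:t+L-1})^\top$. In this notation, the estimator of \cite{wu} is Algorithm~\ref{alg:spectral}. For finite $\cO$, one sets $\hat\Xi(x)=\hat\Xi(\{x\})$.

\begin{algorithm}[H]
\caption{Spectral estimation of $\hat\cM=(\hat\omega,\hat\Xi,\hat\sigma)$}\label{alg:spectral}
\begin{enumerate}
\item Form $\hat C=\av{f_t}$. Let the diagonal matrix $\Sigma$ contain its $m$ largest singular values, and let $U,V$ contain corresponding orthonormal left and right singular vectors. Put $F=U\Sigma^{-1}$.
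\item Return
\[
\hat\sigma=F^\top\av{1},\qquad
\hat\Xi(\cA)=F^\top\av{1_{x_t\in\cA}\,f_{t+1}}\,V,\qquad
\hat\omega=\Big(\frac1N\sum_{\text{windows}}f_t\Big)V .
\]
\end{enumerate}
\end{algorithm}

\subsection{Theoretical analysis}

We work under the three assumptions of \cite{wu}.

\begin{assumption}\label{a:data}
The trajectories are independent copies of $x_{1:T}$. Either $I\to\infty$ with $T$ fixed, or $T\to\infty$ with $I$ fixed.
\end{assumption}

\begin{assumption}\label{a:model}
The process is generated by an $m$-dimensional OOM $\cM=(\omega,\Xi,\sigma)$. For each bounded function $g$ on $\cO^l$, the time averages of $g(x_{t:t+l-1})$ converge in probability to $\E_\infty[g(x_{t:t+l-1})]$. For each $k$, the conditional means $\E[g(x_{t:t+l-1})\mid x_{1:k}]$ converge almost surely to the same value as $t\to\infty$.
\end{assumption}

\begin{assumption}\label{a:rank}
The limit in probability $C$ of $\hat C$ has rank at least $m$.
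\end{assumption}

The limit $C$ exists by the law of large numbers or by Assumption~\ref{a:model}, and we will not need its value. The main theorem is the following (see Appendix~\ref{app:main} for the proof).

\begin{thm}\label{thm:main}
If Assumptions~\ref{a:data}--\ref{a:rank} hold, then $\hat\cM$ is equivalent to an OOM $\cM'=(\omega',\Xi',\sigma')$ with
\[
\sigma'\doteq\sigma\qquad\text{and}\qquad\Xi'(\cA)\doteq\Xi(\cA)\quad\text{for each }\cA\subseteq\cO .
\]
In particular, for finite $\cO$ we have $\sigma'\pto\sigma$ and $\Xi'(x)\pto\Xi(x)$ for every $x\in\cO$.
\end{thm}

The last sentence is Theorem~1 of \cite{wu}. The reason it holds is that the conditional mean of each statistic used for $\hat\Xi$ and $\hat\sigma$ is a linear function of $h_t$. The features $f_t$ provide a conditionally unbiased measurement of $h_t$, so the state can be eliminated. What remains is a sum of terms that are uncorrelated once they are more than $L$ steps apart, however slowly the process mixes. The argument also covers unequal lengths and initial vectors (Appendix~\ref{app:initial}).

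\section{Spectral learning of equilibrium OOMs}

The other two theorems of \cite{wu} concern equilibrium quantities. Both follow quickly from Theorem~\ref{thm:main} and its proof.

\subsection{Learning from discrete data}

The equilibrium estimator keeps $\hat\Xi$ and $\hat\sigma$, and replaces $\hat\omega$ by a solution of
\begin{equation}\label{eq:qp}
\hweq\in\operatorname*{arg\,min}_{w:\ w\hat\sigma=1}\ \|w\,\hat\Xi(\cO)-w\|^2 .
\end{equation}
This least squares problem is solvable whenever $\hat\sigma\ne0$.

\begin{thm}\label{thm:eq}
If Assumptions~\ref{a:data}--\ref{a:rank} hold, then for all $l$ and $\cA_1,\dots,\cA_l\subseteq\cO$,
\[
\hweq\,\hat\Xi(\cA_1)\cdots\hat\Xi(\cA_l)\,\hat\sigma\ \doteq\ \lim_{t\to\infty}\mathbb{P}(x_{t+1}\in\cA_1,\dots,x_{t+l}\in\cA_l).
\]
\end{thm}

Taking singletons in a finite space gives Theorem~2 of \cite{wu}, again with a rate. The proof, in Appendix~\ref{app:eq}, applies to continuous spaces as well.

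\subsection{Learning from continuous data}

Number the windows from $1$ to $N$. For the $n$th window $x_{t-L:t+L}$, put
\[
s_n=x_t,\qquad W_n=\frac1N\,F^\top\phi_1(x_{t-L:t-1})\,f_{t+1}V ,
\]
so that $\hat\Xi(\cA)=\sum_{n:\,s_n\in\cA}W_n$. The binless estimate of the equilibrium mean of a function $g$ on $\cO^r$ is
\[
\hat\E[g]=\sum_{n_1,\dots,n_r=1}^N g(s_{n_1},\dots,s_{n_r})\ \hweq W_{n_1}\cdots W_{n_r}\hat\sigma .
\]
We abbreviate $\E_\infty[g(x_{t+1:t+r})]$ to $\E_\infty[g]$.

\begin{thm}\label{thm:binless}
If Assumptions~\ref{a:data}--\ref{a:rank} hold, then $\hat\E[g]\pto\E_\infty[g]$ for every bounded measurable function $g:\cO^r\to\mathbb{R}$.
\end{thm}

The proof is in Appendix~\ref{app:binless}. The theorem contains Theorem~3(ii) of \cite{wu}, without the upper bound on $\Xi$ and the lower bound on the equilibrium density assumed there. It also contains Theorem~3(i), on continuous $g$, whenever $\cO$ is compact or $g$ is bounded. Part (i) is stated in \cite{wu} for all closed $\cO$, but its proof uses compactness through the Heine--Cantor theorem. Some restriction is necessary, as the next example shows.

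\begin{rem}
Let the $x_t$ be independent with density $e^{-x}$ on $\cO=[0,\infty)$, and take $m=L=1$ and $\phi_1=\phi_2=1$. The assumptions hold, and Assumption~\ref{a:model} even holds for every integrable function. The continuous function
\[
g(x,y)=e^{3x}\max\{0,\,1-e^{3x}|x-y|\}
\]
has $\int g(x,y)\,\dd y\le1$, so $\E_\infty[g]\le1$. Here $W_n=1/N$, and the diagonal terms give $\hat\E[g]\ge N^{-2}\exp(3\max_n s_n)$. The probability that $\max_ns_n\le\frac34\log N$ is $(1-N^{-3/4})^N\to0$. Hence $\hat\E[g]\ge N^{1/4}$ with probability tending to one.
\end{rem}

\subsection{Comparison with related methods}

For Theorem~\ref{thm:main}, the proof in \cite{wu} builds a left factor of $C$ from a time-averaged state when $I\to\infty$, and from a limiting state when $T\to\infty$. It identifies the limits of the moments in each case. It then uses the Eckart--Young--Mirsky theorem, the continuity of the Moore--Penrose inverse at constant rank, and identities for that inverse. Our proof has none of these steps. Its only probabilistic estimate is the variance bound \eqref{eq:var}, and the decomposition enters only through $F^\top\hat C=V^\top$, $V^\top V=\Id$ and the boundedness of $F$. The final change of basis is the one in \cite{wu}, which goes back to the observable representation of Hsu, Kakade and Zhang \cite{hsu}.

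For Theorem~\ref{thm:eq}, a comparison with one feasible vector replaces the penalized reformulation and the general theorem on extremum estimators used in \cite{wu}. For Theorem~\ref{thm:binless}, we keep their idea of approximating by step functions, but approximate once in $L^1$ and skip the intermediate stage of continuous functions. Approximation by product functions is a standard device for $U$- and $V$-statistics; see, for example, \cite{aaronson}.

\section{Conclusion}

Spectral learning is consistent out of equilibrium because the relations it solves hold conditionally on the past. Arguing directly from this fact shortens the proof and gives the rate $N^{-1/2}$. The variance bound contains no mixing time, although slow dynamics can still enlarge the error by making $\hat C$ ill conditioned. Convergence to equilibrium is needed only when equilibrium quantities are estimated.

\appendix
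\numberwithin{equation}{section}
\part*{Supplementary Information}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\E_t$ for expectation given $x_{1:t-1}$, where $t>L$.

\paragraph{Part (1): a variance bound.}
Suppose that a statistic satisfies $\E_t\,y_t=0$ for all $t$. The summands of $\av{y_t}$ are then bounded and have conditional mean zero. Summands from different trajectories are orthogonal by independence. Summands from one trajectory at times $t$ and $t'>t+L$ are also orthogonal, because the first is a function of $x_{1:t'-1}$. Each summand is thus correlated with at most $2L+1$ summands, and in the Frobenius norm
\begin{equation}\label{eq:var}
\E\,\|\av{y_t}\|_{\mathrm F}^2\le\frac{2L+1}{N}\,\sup\|\phi_1\|^2\,\sup\|y\|^2 .
\end{equation}
By Markov's inequality, $\av{y_t}\doteq0$.

\paragraph{Part (2): eliminating the state.}
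Define the $m\times D_2$ matrix $B=\int_{\cO^L}\Xi(z)\,\sigma\,\phi_2(z)^\top\dd z$. By \eqref{eq:state},
\begin{equation}\label{eq:means}
\E_t\,f_t=h_tB,\qquad \E_t[1_{x_t\in\cA}\,f_{t+1}]=h_t\,\Xi(\cA)B,\qquad \E_t\,1=h_t\sigma .
\end{equation}
If $Bv=0$, then Part (1) applied to $f_tv$ gives $Cv=0$. Hence $\operatorname{rank}B\ge\operatorname{rank}C\ge m$, and we may fix a matrix $R$ with $BR=\Id$.

Now let $y_t$ be a statistic with $\E_t\,y_t=h_tM$ for a fixed matrix $M$. Then $y_t-f_tRM$ has conditional mean zero, so Part (1) gives $\av{y_t}\doteq\hat CRM$. Multiply this by $F^\top$. We have $F^\top\hat C=V^\top$. Moreover, $\|F\|$ is the reciprocal of the $m$th singular value of $\hat C$, which is bounded in probability by Assumption~\ref{a:rank}. Therefore
\begin{equation}\label{eq:key}
F^\top\av{y_t}\doteq PM,\qquad\text{where }P=V^\top R .
\end{equation}

\paragraph{Part (3): the change of basis.}
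Put $Q=BV$. The matrices $P$ and $Q$ are $m\times m$, with norms at most $\|R\|$ and $\|B\|$. Apply \eqref{eq:key} to the three statistics in \eqref{eq:means}, and multiply the first two relations by $V$ on the right:
\[
\Id\doteq PQ,\qquad \hat\Xi(\cA)\doteq P\,\Xi(\cA)\,Q,\qquad \hat\sigma\doteq P\sigma .
\]
By the first relation, $Q$ is invertible with probability tending to one, and $Q^{-1}=(PQ)^{-1}P\doteq P$. So $Q^{-1}$ is bounded in probability and $QP\doteq\Id$. The other two relations now give
\[
Q\,\hat\Xi(\cA)\,Q^{-1}\doteq\Xi(\cA),\qquad Q\hat\sigma\doteq\sigma .
\]
Take $\cM'=(\hat\omega Q^{-1},Q\hat\Xi Q^{-1},Q\hat\sigma)$ when $Q$ is invertible, and $\cM'=\hat\cM$ otherwise.\qed

\subsection{Unequal lengths and initial vectors}\label{app:initial}

The proof above uses only \eqref{eq:state}, the independence of the trajectories, Assumption~\ref{a:rank} and $N\to\infty$. Theorem~\ref{thm:main} therefore remains true, with the same proof, if each trajectory has its own deterministic length and its own initial vector. The convergence statements in Assumption~\ref{a:model} can be dropped.

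Even the limit $C$ can be dispensed with. It suffices that the $m$th singular value $\varsigma$ of $\hat C$ satisfies $1/\varsigma=O_p(1)$. Indeed, this bounds $F$. If $B$ had rank below $m$, then $\ker B$ would contain a unit vector $v$ in the column space of $V$, so that $\varsigma\le\|\hat Cv\|$. This is impossible, since Part (1), applied to a basis of $\ker B$, shows that the restriction of $\hat C$ to $\ker B$ tends to zero in probability.

\subsection{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

We keep the notation of Appendix~\ref{app:main}, and set $\weq=\E_\infty[f_t]\,R$.

\paragraph{Part (1): the equilibrium vector.}
By \eqref{eq:state} and Assumption~\ref{a:model}, almost surely
\[
h_tK^k=\E_t[f_{t+k}]\,R\to\weq\qquad(k\to\infty).
\]
Since $h_t\sigma=1$, each $h_t$ lies almost surely in the subspace of rows $w$ with $wK^k\to w\sigma\weq$. Suppose that a column $u$ annihilates this subspace. Then $h_tu=0$ for all $t$, so \eqref{eq:key} with $y_t=0$ and $M=u$ gives $Pu\doteq0$. As $QP\doteq\Id$, this forces $u=0$. The subspace thus contains every row, that is,
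\begin{equation}\label{eq:limit}
K^k\to\sigma\weq .
\end{equation}
We have $\omega K^k\sigma=1$ for $k\ge1$, and so $\omega K^k=(\omega K)K^{k-1}\to\weq$. It follows that $\weq K=\weq$ and $\weq\sigma=1$. The block $x_{t+1:t+r}$ has density $\omega K^t\,\Xi(z_{1:r})\,\sigma$, so for bounded $g$,
\begin{equation}\label{eq:eqlaw}
\E_\infty[g]=\int_{\cO^r}g(z)\ \weq\,\Xi(z)\,\sigma\ \dd z .
\end{equation}

\paragraph{Part (2): the least squares solution.}
Let $K'=\Xi'(\cO)$, and form the $m\times(m+1)$ matrices
\[
H=(K-\Id\mid\sigma),\qquad H'=(K'-\Id\mid\sigma')\doteq H .
\]
If $wH=0$, then $w=wK^k\to w\sigma\weq=0$. Hence $H$ has a right inverse $J$, and $H'J\doteq\Id$.

Since $\weq\sigma'\doteq1$, the vector $\weq Q/(\weq\sigma')$ is defined and feasible in \eqref{eq:qp} with probability tending to one. Its residual is $\weq(K'-\Id)Q/(\weq\sigma')\doteq0$. The residual of the minimizer is no larger. For $\tilde w=\hweq Q^{-1}$, this means that $\tilde w(K'-\Id)Q\doteq0$, while $\tilde w\sigma'=1$. Consequently
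\[
\tilde wH'\doteq(0\mid1)\doteq\weq H' .
\]
Multiplying by $J(H'J)^{-1}$ gives $\tilde w\doteq\weq$. By Theorem~\ref{thm:main},
\[
\hweq\,\hat\Xi(\cA_1)\cdots\hat\Xi(\cA_l)\,\hat\sigma
=\tilde w\,\Xi'(\cA_1)\cdots\Xi'(\cA_l)\,\sigma'
\doteq\weq\,\Xi(\cA_1)\cdots\Xi(\cA_l)\,\sigma ,
\]
which is the required limit by \eqref{eq:eqlaw}.\qed

\subsection{Proof of Theorem~\ref{thm:binless}}\label{app:binless}

By Theorem~\ref{thm:eq}, the claim holds for step functions, that is, for finite linear combinations of indicators of rectangles $\cA_1\times\dots\times\cA_r$. These functions are dense in $L^1(\lambda)$ for the finite measure $\lambda(\dd z)=\prod_{i=1}^r\|\Xi(z_i)\|\,\dd z_i$. It remains to control the approximation error.

\paragraph{Part (1): domination.}
The observations at times $t_1<\dots<t_j$ of one trajectory have joint density
\[
\omega K^{t_1-1}\,\Xi(z_1)\,K^{t_2-t_1-1}\,\Xi(z_2)\cdots K^{t_j-t_{j-1}-1}\,\Xi(z_j)\,\sigma .
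\]
The powers of $K$ are bounded by \eqref{eq:limit}, and different trajectories are independent. So there is a constant $c$ such that any $r$ observations at distinct positions in the data have law at most $c\lambda$. By \eqref{eq:eqlaw}, we may choose $c$ so that the equilibrium law is also at most $c\lambda$.

For a bounded function $e$ on $\cO^r$, put $D(e)=N^{-r}\sum_{n_1,\dots,n_r}|e(s_{n_1},\dots,s_{n_r})|$. The fraction of tuples with a repeated index is at most $r^2/N$. Hence
\begin{equation}\label{eq:dom}
\E\,D(e)\le c\int|e|\,\dd\lambda+\frac{r^2}{N}\sup|e|,\qquad |\hat\E[e]|\le Z\,D(e),
\end{equation}
where $Z=\|\hweq\|\,\|\hat\sigma\|\,(N\max_n\|W_n\|)^r$. The variable $Z$ does not depend on $e$. It is bounded in probability, because the features are bounded and $F$ and $\hweq=\tilde wQ$ are bounded in probability.

\paragraph{Part (2): approximation.}
Fix $\delta,a>0$, and let $\epsilon>0$ satisfy $\epsilon^2+a\epsilon<\delta/2$. Write $g=g_0+e$, where $g_0$ is a step function and $c\int|e|\,\dd\lambda\le\epsilon^2$. Then
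\[
|\hat\E[g]-\E_\infty[g]|\le|\hat\E[g_0]-\E_\infty[g_0]|+Z\,D(e)+\epsilon^2 .
\]
The first term on the right tends to zero in probability. By \eqref{eq:dom} and Markov's inequality, $\limsup_N\mathbb{P}(D(e)>\epsilon)\le\epsilon$. Therefore
\[
\limsup_N\mathbb{P}\big(|\hat\E[g]-\E_\infty[g]|>\delta\big)\le\epsilon+\limsup_N\mathbb{P}(Z>a).
\]
Letting $\epsilon\to0$ and then $a\to\infty$ completes the proof.\qed

\end{document}
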